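# Payoff regions of two-point reactive learning strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimou and McAvoy showed that any constraint a player can enforce in expectation, in a discounted repeated game with finitely many actions, can be enforced by mixing two fixed mixed actions with a weight that is updated affinely after each move of the opponent. Such a linear two-point strategy can leave the opponent a two-dimensional region of payoffs. We ask what this region looks like. Our main result is that its extreme points form a set of box dimension zero, for every linear two-point strategy, every finite game, and every discount factor in $(0,1)$. In particular, its boundary has no strictly convex arc. The reason is that best responses, with ties broken in a fixed order, have only $e^{o(n)}$ different openings of length $n$, even as the opponent's payoffs range over all functions. The region still need not be a polygon. Suppose that the opponent has two actions, which move the weight part of the way toward opposite ends, and that the region does not lie in a line. Then its extreme points are exactly the payoffs of threshold responses, and uncountably many of them are out of reach of every finite-state opponent. The main result fails with three mixed actions in place of two, where the region can be bounded by a parabola.

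## 1 Introduction

A player who commits to a strategy in a repeated game leaves her opponent a set of possible payoffs. This set is the *payoff region* of the strategy. Its boundary describes the opponent's incentives, since an opponent who maximizes a nonzero weighted sum of the two payoffs selects a boundary point.

Interest in these regions comes largely from the prisoner's dilemma, in which players $X$ and $Y$ cooperate ($C$) or defect ($D$) and receive the usual payoffs $T>R>P>S$. Press and Dyson [1] found memory-one strategies that confine the payoffs to a line, and McAvoy and Hauert [2] extended these "autocratic" strategies to general action spaces. Against any memory-one strategy in a finite discounted game, the opponent faces a finite Markov decision process, so the region is a polygon. For undiscounted two-action games and fully mixed responses, McAvoy and Nowak [3] showed that eleven test opponents determine it. They also introduced reactive learning strategies, which update a probability rather than recall an action. They proved that the region of a linear reactive learning strategy lies inside that of the corresponding memory-one strategy.

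Dimou and McAvoy [4] recently gave these strategies a central role. Every enforceable constraint on expectations, whether or not it is affine in the payoffs, can be enforced by a linear reactive learning strategy that mixes two fixed mixed actions. For non-affine constraints, they display two-dimensional regions and bound them by half-planes. They also point out that no simple method is known for finding the region of a general strategy. This suggests two questions:

- Does a linear two-point strategy always leave a polygon, as a memory-one strategy does?
- If not, can its region be curved?

The answer to both is no. For every linear two-point strategy in a finite discounted game, the extreme points of the region have box dimension zero (Theorem 2). The region is determined to accuracy $\varepsilon$ by $\varepsilon^{-o(1)}$ test opponents, whereas a disc requires on the order of $\varepsilon^{-1/2}$ points. Behind this is a statement about behavior: with ties broken in a fixed order, the best responses for all payoff functions together have zero entropy (Theorem 1). On the other hand, suppose that $Y$ has two actions, which move $X$'s weight part of the way toward opposite ends. Then a two-dimensional region always has uncountably many extreme points, and we identify all of them (Theorem 3).

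The closest precedent we know for Theorem 1 concerns a different optimization problem. Building on Bousch and Mairesse [5], Bochi and Rams [6] proved zero entropy for extremal products of $2\times2$ matrices, under a domination condition and a non-overlapping condition. We use their observation that optimality can make a coordinate of the past and a coordinate of the future determine each other. Without overlaps, the coordinates also determine the sequence of actions, and zero entropy follows. A separation condition likewise underlies the theorem of Tetenov and Davydkin [7] that the extreme points of a planar self-similar set have dimension zero.

No such condition is available here. For a patient player, the updates constructed in [4] are close to the identity, so their ranges overlap almost completely. Our main step handles arbitrary overlaps, with any number of actions and arbitrary real parameters. The two-action case is closer to earlier work. Threshold rules and evenly spaced sequences are familiar in open-loop control [8, 9, 10], and their dynamics were studied by Keener [11]. Our contribution there is the description of the payoff region.

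Section 2 sets up the model and records two consequences of optimality. Section 3 proves the entropy theorem. Section 4 derives the geometry of payoff regions. Section 5 treats the non-affine example of [4] and shows that neither "two-point" nor "linear" can be dropped.

## 2 Background and auxiliary results

### 2.1 Repeated games and linear two-point strategies

The players have finite action sets $S_X$ and $S_Y=\{1,\dots,k\}$, move simultaneously, and observe all past actions. We fix a discount factor $\lambda\in(0,1)$. For a function $u:S_X\times S_Y\to\mathbb R^d$, a pair of behavioral strategies yields the payoff
$$\mathbb E\Big[(1-\lambda)\sum_{t\ge0}\lambda^t u(s_X^t,s_Y^t)\Big].$$
We extend $u$ linearly to mixed actions. A strategy for $X$ *enforces* $\varphi\equiv0$, for a real-valued function $\varphi$, if its $\varphi$-payoff is zero against every opponent.

**Definition 1.** A *linear two-point strategy* consists of mixed actions $\tau^\pm\in\Delta(S_X)$, an initial weight $p_0\in[0,1]$, and affine maps
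$$f_j(p)=a_jp+b_j\qquad(j\in S_Y)$$
of $[0,1]$ into itself. In round $t$, $X$ plays $p_t\tau^++(1-p_t)\tau^-$. If $Y$ plays $j$, then $p_{t+1}=f_j(p_t)$.

Necessarily $|a_j|\le1$, with equality only for the maps $p\mapsto p$ and $p\mapsto1-p$. By [4, Theorem 2 and Lemma 2], if some strategy enforces $\varphi\equiv0$, then a linear two-point strategy does so at the same discount factor. We fix a linear two-point strategy from now on.

### 2.2 Payoff regions

Let $\mathcal C\subseteq\mathbb R^d$ be the set of $u$-payoffs obtained as $Y$ ranges over all behavioral strategies. The usual payoff region is the case $u=(u_Y,u_X)$. Write $\pi(\omega)$ for the payoff when $Y$ plays a fixed sequence $\omega\in S_Y^{\mathbb N}$. The next lemma uses the argument of [4, Lemma 1].

**Lemma 1.** *The payoff against any opponent is $\mathbb E[\pi(\omega)]$, where $\omega$ is his realized action sequence. Hence $\mathcal C$ is the convex hull of the compact set $\pi(S_Y^{\mathbb N})$.*

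*Proof.* Given the history, the two current actions are independent, and $X$'s mixed action depends only on $Y$'s earlier actions. We may therefore replace $s_X^t$ by this mixed action in each expectation, which proves the first claim. The map $\pi$ is continuous, and $Y$ can implement any lottery over finitely many sequences. ∎

### 2.3 Best responses and their slopes

A *reward* is a family of affine functions $r_j(p)=\alpha_jp+\beta_j$, $j\in S_Y$. Each real-valued $u$ gives the reward $r_j(p)=u(p\tau^++(1-p)\tau^-,j)$. Let $V(p)$ be the maximum of $\sum_t\lambda^tr_{\omega_t}(p_t)$ over all sequences, starting from weight $p$. Then
$$V=\max_jQ_j,\qquad Q_j=r_j+\lambda V\circ f_j,$$
and a sequence is optimal if and only if each $\omega_t$ maximizes $Q_j(p_t)$. This is the dynamic program of an unobservable Markov decision process with two states. As a maximum of affine functions, $V$ is convex [12].

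**Definition 2.** The *canonical* best response always takes the smallest maximizing $j$. Equivalently, it is the first optimal sequence in dictionary order. We denote by $\mathcal L_n$ the set of words of length $n$ that begin the canonical best response for some reward and some initial weight.

Tails of canonical sequences are canonical, so every length-$n$ block of a canonical sequence lies in $\mathcal L_n$.

Write $\omega[s,t)=\omega_s\cdots\omega_{t-1}$. Playing a word $w$ changes the weight by an affine map $f_w(p)=a_wp+b_w$. Two words are *anagrams* if each letter occurs equally often in both. Anagrams have the same $a_w$, and the words of length $m$ fall into at most $(m+1)^k$ anagram classes.

Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^k$, and put
$$\mathbf m_w=\sum_{i<|w|}\lambda^ia_{w[0,i)}\mathbf e_{w_i},\qquad \mathbf q_t=\sum_{i\ge t}\lambda^{i-t}a_{\omega[t,i)}\mathbf e_{\omega_i}.$$
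The reward collected by the tail $\omega_t\omega_{t+1}\cdots$ is an affine function of its starting weight, with *slope* $q_t=\alpha\cdot\mathbf q_t$. If $w=\omega[t,t+m)$, then
$$\mathbf q_t=\mathbf m_w+\lambda^ma_w\mathbf q_{t+m}.\tag{1}$$

**Lemma 2.** *Along a canonical sequence,*
$$(p_{t'}-p_t)(q_{t'}-q_t)\ge0\quad\text{for all }t,t'.\tag{2}$$
*If distinct anagrams $w$ and $w'$ of length $m$ start at times $t$ and $t'$, then*
$$\alpha\cdot(\mathbf m_{w'}-\mathbf m_w)\,(p_{t'}-p_t)+\lambda^m(b_{w'}-b_w)\,(q_{t'+m}-q_{t+m})>0.\tag{3}$$

*Proof.* The tail at time $t$ is optimal from $p_t$, so $q_t$ is a subgradient of $V$ at $p_t$. This gives (2).

Suppose that $w'$ is played instead of $w$, from weight $p$ and before a fixed tail of slope $q$. Since $a_w=a_{w'}$, the gain is
$$\alpha\cdot(\mathbf m_{w'}-\mathbf m_w)\,p+\lambda^m(b_{w'}-b_w)\,q+c,$$
where $c$ depends only on the words and the reward. The gain is at most zero at $(p_t,q_{t+m})$ and at least zero at $(p_{t'},q_{t'+m})$. It cannot vanish at both, because ties go to the earlier word. Subtracting gives (3). ∎

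## 3 Best responses to two-point strategies

Since $|\mathcal L_{m+n}|\le|\mathcal L_m||\mathcal L_n|$, the entropy
$$h=\lim_{n\to\infty}\frac1n\log|\mathcal L_n|$$
exists. We will show that $h=0$. **Throughout Sections 3.1–3.3, we assume that $h>0$.**

The plan is as follows. By (2), the weight and the slope lie on a monotone curve. The weight is a function of the past and the slope is a function of the future, so positive entropy requires many different continuations from the same point of the curve. Inequality (3) shows that these continuations single out a direction along the curve at each small scale. The direction changes slowly with the scale, but the dynamics tilt it exponentially fast. This is the contradiction.

We use standard facts from ergodic theory [13, 14]. The closure of the set of canonical sequences is a subshift of entropy $h$, so it carries an ergodic invariant measure of entropy $h$. Let $\nu$ be the extension of this measure to $S_Y^{\mathbb Z}$, let $\Sigma$ be its support, and let $\vartheta$ be the shift. Write $[w]=\{\omega\in\Sigma:\omega[0,|w|)=w\}$.

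No sequence in $\Sigma$ has two consecutive letters with $|a_j|=1$. Indeed, suppose that a canonical sequence has such letters at $t$ and $t+1$. Then two of $p_t,p_{t+1},p_{t+2}$ coincide. Each letter is a function of the current weight, so the sequence has period at most two from $t+1$ on. If such a pair had positive probability, then $\nu$-almost every sequence would have period at most two, contrary to $h>0$.

It follows that
$$p_t(\omega)=\lim_{s\to-\infty}f_{\omega[s,t)}(p)$$
exists uniformly on $\Sigma$ and does not depend on $p\in[0,1]$. Thus $p_t$ is a continuous function of the letters before time $t$. Likewise, $\mathbf q_t$ is a bounded continuous function of the letters from time $t$ on.

### 3.1 A monotone curve of states

Different blocks of a sequence in $\Sigma$ may be optimal for different rewards. A limit of these rewards can be degenerate, for instance by making the opponent indifferent among all sequences. We first extract a limit that retains the content of Lemma 2.

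Given a set $E\subseteq\Sigma$, we call $t$ a *visit* if $\vartheta^t\omega\in E$. We call a word $w$ a *loop* if $\nu(E\cap[w]\cap\vartheta^{-|w|}E)>0$.

**Proposition 1.** *Every letter occurring in $\Sigma$ has $a_j\ne0$. Moreover, there are a vector $\xi\in\mathbb R^k$ and a compact set $G\subseteq\Sigma$ of positive measure with the following properties. Put*
$$z_t=(p_t,\xi\cdot\mathbf q_t),\qquad \Gamma=z_0(G),\qquad Z_w=z_0(G\cap[w]),$$
*and let*
$$F_w(p,q)=\Big(f_w(p),\ \frac{q-\xi\cdot\mathbf m_w}{\lambda^{|w|}a_w}\Big),$$
*so that $z_t=F_{\omega[s,t)}(z_s)$. Loops refer to $G$.*

*(a) Neither coordinate of $z_0$ has an atom. Up to a null set, $G$ depends only on the letters from time $0$ on.*

*(b) Any two points of $\Gamma$ are comparable in the coordinatewise order, and $F_w(Z_w)\subseteq\Gamma$ for every loop $w$.*

*(c) Let $w\neq w'$ be loops that are anagrams, and let $x=(x_1,x_2)$ be the constant vector $F_{w'}-F_w$. If $x_1=0$, then all points of $Z_w\cap Z_{w'}$ have the same first coordinate. In every case, if $z,z'\in Z_w\cap Z_{w'}$ and $y=F_w(z')-F_w(z)$, then*
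$$|x_2y_1-x_1y_2|\le x_1x_2.\tag{4}$$

*Proof.* We start with a construction that applies to any Borel set $E$ of positive measure. Choose $\omega^*\in\Sigma$ such that, for every cylinder $B$, its forward orbit enters $E\cap B$ infinitely often if $\nu(E\cap B)>0$, and never otherwise. Almost every sequence qualifies. Write $A_t=a_{\omega^*[0,t)}$, and note that $|A_t|$ is nonincreasing.

Some anagram class contains three loops. Otherwise, $E\cap\vartheta^{-m}E$ would be covered, up to a null set, by $2(m+1)^k$ cylinders of length $m$. Since $h>0$, the Shannon–McMillan–Breiman theorem would give $\nu(E\cap\vartheta^{-m}E)\to0$, contradicting ergodicity. Each of the three loops starts at infinitely many visits of $\omega^*$. By the pigeonhole principle:

> (∗) There are distinct anagram loops $w,w'$ and visits $0\le t<t'<t''$ of $\omega^*$ at which $w,w',w$ start, such that $A_t,A_{t'},A_{t''}$ are all nonnegative or all nonpositive.

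For each $n$, choose a canonical sequence that begins with $\omega^*[-n,n)$, and index it from time $-n$. Let $\alpha^n$ be the vector of slopes of its reward, and let $p^n_t$ and $q^n_t$ be its weights and slopes. For the rest of the proof, $p_t$ and $\mathbf q_t$ are evaluated at $\omega^*$ unless their distribution is in question. The two sequences obey the same recursions up to time $n$. Hence there are numbers $\eta_n\to0$ and $\delta_n$ such that, for $0\le t\le n$,
$$p^n_t=p_t+\eta_nA_t,\qquad q^n_t=\alpha^n\cdot\mathbf q_t+\frac{\delta_n}{\lambda^tA_t}.\tag{5}$$
The second formula requires $A_t\ne0$.

*Step 1: the weight has no atom.* Suppose that $E=\{p_0=c\}$ has positive measure. Every loop satisfies $f_w(c)=c$, so anagram loops have the same $b_w$. By (3), for large $n$, the differences $p^n_{t'}-p^n_t$ and $p^n_{t'}-p^n_{t''}$ at the times in (∗) have the same strict sign. But (5) puts $p^n_{t'}$ between $p^n_t$ and $p^n_{t''}$, a contradiction. A letter with $a_j=0$ would create an atom, so no such letter occurs.

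*Step 2: removing the atomic part of the slope.* Let $\mathcal A$ be the subspace of those $\alpha\in\mathbb R^k$ for which $\alpha\cdot\mathbf q_0$ is concentrated on a countable set. If $\alpha\cdot\mathbf q_0$ has an atom, then almost surely some $\alpha\cdot\mathbf q_t$ with $t\ge0$ equals that atom, and (1) gives $\alpha\in\mathcal A$.

Let $\Pi$ be the orthogonal projection onto $\mathcal A$. The vector $\Pi\mathbf q_0$ has an atom $\mathbf c$. We now apply the construction to the closed set $E=\{\Pi\mathbf q_0=\mathbf c\}$. By (1), every loop of length $m$ satisfies
$$\Pi\mathbf m_w=(1-\lambda^ma_w)\mathbf c.$$
Thus a loop that starts at a visit also ends at a visit, and $\mathbf m_{w'}-\mathbf m_w\perp\mathcal A$ for anagram loops.

Put $\xi_n=\alpha^n-\Pi\alpha^n$. At a visit $t\in[0,n]$, equation (5) becomes
$$q_t^n=\alpha^n\cdot\mathbf c+\xi_n\cdot\mathbf q_t+\frac{\delta_n}{\lambda^tA_t}.\tag{6}$$
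We claim that $\xi_n\ne0$ for large $n$. If $\xi_n=0$, the first term of (3) vanishes for the loops in (∗). Then $q^n_{t'+m}-q^n_{t+m}$ and $q^n_{t'+m}-q^n_{t''+m}$ have the same strict sign. But (6) puts $q^n_{t'+m}$ between the other two slopes.

*Step 3: rescaling.* Let $\rho_n=|\xi_n|+|\delta_n|$. Along a subsequence, $(\xi_n,\delta_n)/\rho_n$ converges to some $(\xi,\delta)\ne0$. Dividing (2) by $\rho_n$ and using (6), we find that all visits $t,t'\ge0$ satisfy
$$(p_{t'}-p_t)(\tilde q_{t'}-\tilde q_t)\ge0,\qquad\text{where }\tilde q_t=\xi\cdot\mathbf q_t+\frac{\delta}{\lambda^tA_t}.\tag{7}$$
By Step 1, there are two visits whose weights strictly enclose the weights at infinitely many other visits. Along those other visits, $\tilde q_t$ is bounded by (7), while $\lambda^tA_t\to0$. Hence $\delta=0$. So $\xi$ is a nonzero vector orthogonal to $\mathcal A$, and $\xi\cdot\mathbf q_0$ has no atom.

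Let $G$ be the closure of $\{\vartheta^t\omega^*:t\ge0\text{ a visit}\}$. This is the support of $\nu|_E$, so it differs from $E$ by a null set. This proves (a). Part (b) follows by continuity from (7) and from the fact that loops lead from visits to visits.

For (c), first suppose that $x_1=b_{w'}-b_w=0$. For each $n$, (3) places all starting weights of $w'$ on one side of all starting weights of $w$. Pass to a subsequence on which the side is fixed, and take limits. The first coordinates of $Z_w$ and $Z_{w'}$ then have at most one value in common.

In general, divide (3) by $\rho_n$ and take limits, first in $n$ and then along visits. For $z\in Z_w$ and $z'\in Z_{w'}$, with first coordinates $p$ and $p'$, this gives
$$\xi\cdot(\mathbf m_{w'}-\mathbf m_w)(p'-p)+\lambda^mx_1(x_2+y_2)\ge0.$$
Here $\xi\cdot(\mathbf m_{w'}-\mathbf m_w)=-\lambda^ma_wx_2$ and $p'-p=y_1/a_w$. Therefore $x_2y_1-x_1y_2\le x_1x_2$. If both points lie in $Z_w\cap Z_{w'}$, we may exchange them, which replaces $y$ by $-y$. This proves (4). ∎

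From now on, visits and loops refer to $G$. Since $\Gamma$ is totally ordered, only countably many horizontal or vertical lines meet it twice. Part (a) therefore implies:

> (∗∗) Almost surely, at every visit $t$, the point $z_t$ shares neither coordinate with another point of $\Gamma$.

### 3.2 The state reveals little about the actions

Let $\zeta_t=z_t$ if $t$ is a visit, and let $\zeta_t$ be a dummy symbol otherwise. For a random word $W$ and a $\sigma$-field $\mathcal B$, we write $\nu(W\mid\mathcal B)$ for the conditional probability of the value that $W$ actually takes.

**Lemma 3.** *Fix $\varepsilon>0$. Almost surely, for all large $n$ and all $-n\le t_1\le t\le t_2\le n$ such that $t$ is a visit,*
$$\nu\big(\omega[t_1,t_2)\mid\zeta_t\big)\le e^{-h(t_2-t_1)+\varepsilon n}.\tag{8}$$

*Proof.* Let $\mathcal P_t$ be generated by the letters before $t$, and $\mathcal F_t$ by the letters from $t$ on. Let $G_t$ be the event that $t$ is a visit. By (∗∗), either coordinate of $z_t$ determines the other on $G_t$. Up to null sets, $\zeta_t$ is therefore measurable both for $\mathcal F_t$ and for $\mathcal P_t'=\mathcal P_t\vee\sigma(G_t)$.

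Write $W_1=\omega[t_1,t)$ and $W_2=\omega[t,t_2)$. By the chain rule, $-\log\nu(W_1\mid\mathcal F_t)$ and $-\log\nu(W_2\mid\mathcal P_t)$ are ergodic sums of integrable functions of mean $h$. Birkhoff's theorem, applied in both time directions, gives almost surely
$$\nu(W_1\mid\mathcal F_t)\,\nu(W_2\mid\mathcal P_t)=e^{-h(t_2-t_1)+o(n)},$$
uniformly in the three times.

Whenever $\mathcal B\subseteq\mathcal B'$, the ratio $\nu(W\mid\mathcal B)/\nu(W\mid\mathcal B')$ has expectation at most one. Thus each of
$$\frac{\nu(W_1\mid\zeta_t)}{\nu(W_1\mid\mathcal F_t)},\qquad \frac{\nu(W_2\mid W_1,\zeta_t)}{\nu(W_2\mid\mathcal P'_t)},\qquad \frac{\mathbf 1_{G_t}}{\nu(G_t\mid\mathcal P_t)}$$
has expectation at most one, the last by conditioning on $\mathcal P_t$. There are $O(n^3)$ choices of times. By Markov's inequality and the Borel–Cantelli lemma, all these ratios are eventually at most $e^{\varepsilon n/4}$.

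On $G_t$ we have $\nu(W_2\mid\mathcal P'_t)\le\nu(W_2\mid\mathcal P_t)/\nu(G_t\mid\mathcal P_t)$. The claim now follows from $\nu(W_1W_2\mid\zeta_t)=\nu(W_1\mid\zeta_t)\,\nu(W_2\mid W_1,\zeta_t)$. ∎

### 3.3 Comparing neighboring continuations

Within each anagram class, list the loops in increasing order of $b_w$, breaking ties by dictionary order. A loop $w$ is *available* at $z$ if $z\in Z_w$. Its *successor at $z$* is the next available loop in its list, if there is one.

A *window* is an interval $I=[s,t)$ whose endpoints are visits. Almost surely, $w=\omega[s,t)$ is a loop available at $z_s$. If it has a successor $w^+$ at $z_s$, put
$$x(I)=F_{w^+}-F_w,\qquad \kappa(I)=\frac{x_2(I)}{x_1(I)}.$$
Almost surely $x_1(I)>0$, by Proposition 1(a) and (c). Since $z_t+x(I)\in\Gamma$, property (∗∗) then gives $x_2(I)>0$. Note that $\kappa(I)$ is unchanged if $\omega$ and $I$ are shifted together.

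An *$n$-window* is a window with endpoints in $[-n,n]$ and length at least $n/4$.

**Lemma 4.** *Almost surely, for all large $n$, $\kappa(I)$ is defined for every $n$-window $I$. Moreover, any two $n$-windows $I,I'$ with right endpoints $t\le t'$ satisfy*
$$\frac14\le\frac{\kappa(I')}{\kappa(I)}\prod_{i=t}^{t'-1}\lambda a_{\omega_i}^2\le4.\tag{9}$$

*Proof.* Take $\varepsilon=h/60$ in Lemma 3. For large $n$, we have $|\mathcal L_m|\le e^{hm+\varepsilon n}$ for all $m\le2n$. Let $\mu(B)=\nu(G\cap\{p_0\in B\})$. This measure has no atoms and has total mass at most one.

*Step 1: successors are close.* Fix $z=(p,q)\in\Gamma$ and a length $m\in[n/4,2n]$. Call an available loop $w$ of length $m$ *good* at $z$ if it has a successor $w^+$ such that

1. $w^+$ is at most $e^{3\varepsilon n}$ places after $w$ in the list of all loops in its class, and
2. $\mu\big([f_w(p),f_{w^+}(p)]\big)\le e^{-10\varepsilon n}$.

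At most one available loop in each class has no successor. At most $|\mathcal L_m|e^{-3\varepsilon n}$ loops violate the first condition, because gaps between successive available loops do not overlap. At most $e^{10\varepsilon n}$ loops in each class violate the second, because the intervals in it have disjoint interiors.

Now fix $[s,t)$ of length $m$. Consider the event that it is a window, that its word is not good at $z_s$, and that $\nu(\omega[s,t)\mid\zeta_s)\le e^{-hm+\varepsilon n}$. Conditioning on $\zeta_s$ bounds its probability by
$$\Big((m+1)^k(1+e^{10\varepsilon n})+|\mathcal L_m|e^{-3\varepsilon n}\Big)e^{-hm+\varepsilon n}=O(e^{-\varepsilon n}),$$
where we used $hm\ge15\varepsilon n$. There are $O(n^2)$ intervals. By Lemma 3 and Borel–Cantelli, almost surely every $n$-window carries a good word once $n$ is large.

*Step 2: the same choices are available farther along the curve.* To two $n$-windows $I=[s,t)$ and $I'=[s',t')$ with good words $w$ and $v$, attach the *record*
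$$\big(\omega[-n,n),\,I,\,I',\,w^+,\,v^+\big).$$
By the first condition of Step 1, there are at most $|\mathcal L_{2n}|(2n+1)^4e^{6\varepsilon n}$ possible records.

For a given record, consider all paths $(\tilde z_i)_{-n\le i\le n}$ in $\mathbb R^2$ such that
$$\tilde z_{i+1}=F_{\omega_i}(\tilde z_i),\qquad \tilde z_s\in Z_w\cap Z_{w^+},\qquad \tilde z_{s'}\in Z_v\cap Z_{v^+}.$$
Let $K_i$ be the set of their positions at time $i$. These sets are compact, depend only on the record, and contain the actual states $z_i$. Both $K_t$ and $K_{t'}$ lie in $\Gamma$.

Let $\bar p$ be the largest first coordinate in $K_t$. The set
$$B=\big\{p\le\bar p:\ \mu([p,\bar p])\le e^{-10\varepsilon n}\big\}$$
has $\mu(B)\le e^{-10\varepsilon n}$. Consider the event that this record occurs, that $p_t\in B$, and that $\nu(\omega[-n,n)\mid\zeta_t)\le e^{-2hn+\varepsilon n}$. Conditioning on $\zeta_t$ bounds its probability by $e^{-10\varepsilon n}e^{-2hn+\varepsilon n}$. The sum over all records is at most $(2n+1)^4e^{-2\varepsilon n}$.

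By Lemma 3 and Borel–Cantelli, almost surely $p_t\notin B$ for every pair of $n$-windows once $n$ is large. The second condition of Step 1 then gives
$$\bar p>p_t+x_1(I).\tag{10}$$
The same argument gives the corresponding inequality for $I'$ and $K_{t'}$.

*Step 3: comparing directions.* Write $x=x(I)$, and let $y$ be the largest point of $K_t$ minus the smallest. The smallest is at most $z_t$. The largest is at least $z_t+x$, by (10) and because both points lie in the totally ordered set $\Gamma$. Hence $y_1/x_1\ge1$ and $y_2/x_2\ge1$. By (4), these two ratios differ by at most one, so
$$\frac12\le\frac{y_2/y_1}{\kappa(I)}\le2.$$
The same holds for $\kappa(I')$ and the vector $y'$ defined from $K_{t'}$.

With $W=\omega[t,t')$, the map $F_W$ carries $K_t$ onto $K_{t'}$. Its linear part is diagonal, with entries $a_W$ and $1/(\lambda^{|W|}a_W)$ of the same sign. It therefore preserves or reverses the order, and its linear part sends $y$ to $\pm y'$. Consequently $y_2'/y_1'=(y_2/y_1)/(\lambda^{|W|}a_W^2)$, which proves (9). ∎

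### 3.4 Zero entropy

**Theorem 1.** *For every linear two-point strategy against an opponent with finitely many actions, and every $\lambda\in(0,1)$,*
$$|\mathcal L_n|=e^{o(n)}.$$

*Proof.* Suppose that $h>0$, and consider a typical sequence in $G$, so that $0$ is a visit. By the ergodic theorem, there is a visit in $[-2^{i+1},-2^i)$ for every large $i$. If $s,s'<0$ are visits with $|s|\le|s'|\le4|s|$, then $[s,0)$ and $[s',0)$ are both $|s'|$-windows. For large $|s'|$, Lemma 4 shows that their values of $\kappa$ differ by a factor of at most four. Passing from one dyadic scale to the next gives
$$\big|\log\kappa([s,0))\big|\le2\log|s|+O(1)$$
as $s\to-\infty$ along visits.

Hence there are an integer $N$ and a set $G'\subseteq G$ of positive measure on which
$$|s|^{-3}\le\kappa([s,0))\le|s|^3\quad\text{for every visit }s\le-N.\tag{11}$$

For a typical sequence and large $n$, the ergodic theorem supplies a visit $s\in[-n,-n/2]$ to $G$, and visits $t\in[0,n/4]$ and $t'\in[n/2,n]$ to $G'$. Applying (11) to the shifted sequences gives
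$$\frac{\kappa([s,t'))}{\kappa([s,t))}\le(2n)^6.$$
By (9) and $|a_j|\le1$, the same ratio is at least $\frac14\lambda^{-n/4}$. These bounds are incompatible for large $n$, so $h=0$. ∎

**Remark 1.** Some tie-breaking rule is necessary. If the strategy enforces $\varphi\equiv0$, then every sequence is optimal for an opponent who maximizes $\varphi$.

## 4 Properties of payoff regions

### 4.1 The dimension of the extreme points

A bounded set has *box dimension zero* if it can be covered by $\varepsilon^{-o(1)}$ balls of radius $\varepsilon$ as $\varepsilon\to0$.

**Theorem 2.** *Fix a linear two-point strategy in a finite game and $\lambda\in(0,1)$. For every $u:S_X\times S_Y\to\mathbb R^d$, the extreme points of $\mathcal C$ form a set of box dimension zero. More precisely, for each $\varepsilon>0$ there is a list of $\varepsilon^{-o(1)}$ action sequences, independent of $u$, such that every extreme point is within $\varepsilon\operatorname{diam}u(S_X\times S_Y)$ of the payoff against one of them.*

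*Proof.* Let $n$ be the least integer with $\lambda^n\le\varepsilon$, and extend each word of $\mathcal L_n$ by a constant tail. By Theorem 1, this gives $\varepsilon^{-o(1)}$ sequences.

An exposed point of $\mathcal C$ is the unique maximizer of some linear functional. By Lemma 1, it is the payoff of the canonical best response for the corresponding reward. This response agrees with a listed sequence for $n$ rounds, so their payoffs differ by at most $\lambda^n\operatorname{diam}u(S_X\times S_Y)$. Every extreme point of a compact convex set in $\mathbb R^d$ is a limit of exposed points [15, Theorem 18.6], so the bound extends to all extreme points. ∎

The boundary of a planar convex body consists of its extreme points and countably many open segments. Theorem 2 shows that the segments account for the entire perimeter of $\mathcal C$. In particular, no arc of the boundary is strictly convex.

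### 4.2 Opponents with two actions

We now take $S_Y=\{C,D\}$ and
$$f_C(p)=1-a_C(1-p),\qquad f_D(p)=a_Dp,\qquad 0<a_C,a_D<1.\tag{12}$$
Cooperation moves $X$ part of the way toward $\tau^+$, and defection moves her part of the way toward $\tau^-$. We will use the identity
$$f_C\circ f_D-f_D\circ f_C=(1-a_C)(1-a_D)>0.\tag{13}$$

For $x\in[0,1]$, a sequence is *$x$-admissible* if it plays $C$ whenever $p_t<x$ and $D$ whenever $p_t>x$. The two *threshold responses* at $x$ are the admissible sequences from $p_0$ that always choose $C$, or always choose $D$, when $p_t=x$. The two constant sequences are threshold responses at $0$ and $1$.

**Lemma 5.** *Assume (12). For every reward, some threshold response is optimal. For every $x\in[0,1]$, there is a reward whose optimal sequences are exactly the $x$-admissible ones.*

*Proof.* Let $g_j(q)=\alpha_j+\lambda a_jq$, with fixed point $q_j^*$. Primes will denote right derivatives on $[0,1)$.

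Suppose first that $q_D^*\le q_C^*$. All slopes, and hence $V'$, lie in $[q_D^*,q_C^*]$, where $g_C(q)\ge q\ge g_D(q)$. Since $V$ is convex and $f_C\ge f_D$, we have $Q_C'\ge Q_D'$. If $C$ is optimal at $p$, it is therefore optimal at $f_C(p)\ge p$. The symmetric statement holds for $D$, so a constant sequence is optimal.

Now suppose that $q_D^*>q_C^*$. Then
$$g_D\circ g_C-g_C\circ g_D=c,\qquad c=(1-\lambda a_C)(1-\lambda a_D)(q_D^*-q_C^*)>0.$$
Start value iteration from $V_0(p)=q_C^*p$, with $Q_{j,n}=r_j+\lambda V_n\circ f_j$ and $V_{n+1}=\max_jQ_{j,n}$. All these functions are convex, and $Q_{D,0}'\ge Q_{C,0}'$. If $Q_{D,n}'\ge Q_{C,n}'$, then $V_{n+1}'$ lies between these two derivatives. Hence
$$Q_{D,n+1}'\ge g_D\circ g_C\circ V_n'\circ f_C\circ f_D,\qquad Q_{C,n+1}'\le g_C\circ g_D\circ V_n'\circ f_D\circ f_C.$$
By (13) and convexity, $Q'_{D,n+1}-Q'_{C,n+1}\ge c$. In the limit, $Q_D-Q_C$ is strictly increasing, so a threshold response is optimal.

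For the second claim, take $r_C=0$ and $r_D(p)=p-\gamma$, so that $q_D^*>q_C^*$. The number $Q_D(x)-Q_C(x)$ is continuous in $\gamma$. It differs from $-\gamma$ by a bounded amount, since the slopes do not depend on $\gamma$. It therefore vanishes for some $\gamma$, and this reward has the required property. ∎

The next fact is classical (see [10, 11]). We include a short proof.

**Lemma 6.** *Assume (12). For $x\in(0,1)$, all $x$-admissible sequences play $C$ with the same limiting frequency $\rho(x)$. The function $\rho$ takes every value in $(0,1)$.*

*Proof.* Every admissible orbit eventually enters $J=[f_D(x),f_C(x)]$ and stays there. Consider two admissible orbits $p_t,p_t'$ in $J$, and let $d_t$ be the first orbit's count of $C$ before time $t$ minus the second's. We claim that $|d_t|\le1$, and that $p_t-p_t'$ has the strict sign of $d_t$ whenever $d_t\ne0$.

If $d_t=0$ and the orbits play $C$ and $D$ respectively, then (13) gives
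$$p_{t+1}\ge f_C(f_D(x))>f_D(f_C(x))\ge p'_{t+1}.$$
If $d_t=1$, then $p_t>p_t'$, so they cannot play $C$ and $D$ respectively. Equal actions preserve the strict order, and the remaining pair of actions gives $d_{t+1}=0$. The other cases are symmetric.

Thus any two admissible words of length $n$ started in $J$ have counts differing by at most one. It follows that the common frequency $\rho(x)$ exists, and that each count is within one of $n\rho(x)$.

Let $x_i\to x$. Along a subsequence, a single word of length $n$ is $x_i$-admissible from weight $x_i$. It is then $x$-admissible from $x$, so $|\rho(x_i)-\rho(x)|\le2/n$ along that subsequence. Hence $\rho$ is continuous. As $x\to0$, each $C$ must be followed by arbitrarily many $D$'s, so $\rho(x)\to0$. Symmetrically, $\rho(x)\to1$ as $x\to1$. ∎

A *finite-state opponent* has finitely many internal states. He plays a mixed action that depends on the state, and he updates the state, possibly at random, using the realized pair of actions. This includes all memory-$n$ strategies.

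**Theorem 3.** *Assume (12), let $u=(u_Y,u_X)$, and suppose that $\mathcal C$ is not contained in a line. Then the extreme points of $\mathcal C$ are exactly the payoffs against threshold responses. Uncountably many of these points are attained by no finite-state opponent.*

*Proof.* Rewards form a four-dimensional space. Let $\mathcal N$ be the subspace of rewards whose discounted sum from $p_0$ is the same for all sequences. It contains the constant $1$ and, by telescoping, the reward
$$\phi_j(p)=p-\lambda f_j(p).\tag{14}$$
These two span $\mathcal N$. Indeed, after subtracting a combination of them we may assume that $r_C=0$. Comparing $CCC\cdots$ with $DCC\cdots$, $CDC\cdots$, and $DDC\cdots$, each continued by $C$, shows that $r_D$ vanishes at both $f_C(p_0)$ and $f_D(p_0)$. Hence $r_D=0$.

Since $\mathcal C$ is not contained in a line, the rewards of $u_Y$ and $u_X$ are independent modulo $\mathcal N$. Every reward therefore has the same optimal sequences as some linear functional on $\mathcal C$.

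The threshold responses form a closed set, since monotone limits of thresholds yield threshold responses. By Lemma 5, the convex hull of their payoffs is $\mathcal C$. Hence every extreme point is such a payoff.

Conversely, fix $x$, and let $\mathcal E_x$ be the face of $\mathcal C$ on which the reward from Lemma 5 is maximal. An extreme point of $\mathcal E_x$ is extreme in $\mathcal C$, so it is the payoff of a threshold response that is also $x$-admissible. This response makes the same choice whenever the weight is $x$, so it is one of the two threshold responses at $x$. Both of their payoffs lie in $\mathcal E_x$. They are therefore its endpoints, possibly equal, and both are extreme.

If $\rho(x)\ne\rho(x')$, no sequence is admissible for both thresholds, so $\mathcal E_x$ and $\mathcal E_{x'}$ are disjoint. By Lemma 6, it remains to show that no finite-state opponent reaches $\mathcal E_x$ when $\rho(x)$ is irrational.

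By Lemma 1, such an opponent would almost surely play an $x$-admissible sequence. An admissible orbit meets $x$ at most once, since otherwise repeating a segment would give a rational frequency. There are thus at most two admissible sequences. Let $\omega$ be one that he plays with positive probability. Let $M_t$ be the set of his states that have positive probability at time $t$, given that he has followed $\omega$ so far.

For large $t$, every state in $M_t$ plays $\omega_t$ with certainty. Also $0<p_t<1$, so the support of $X$'s mixed action no longer changes. Hence $M_t$ determines both $\omega_t$ and $M_{t+1}$. This makes $\omega$ eventually periodic, contradicting the irrationality of $\rho(x)$. ∎

## 5 Applications and examples

### 5.1 A non-affine constraint in the prisoner's dilemma

The final example of [4] has $(R,S,T,P)=(3,0,5,1)$ and $\lambda=0.95$. Listing $X$'s action first, the constraint is
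$$(\varphi_{CC},\varphi_{CD},\varphi_{DC},\varphi_{DD})=(0,\,7,\,-8\ell,\,-2\ell).$$
For $\ell>7/38$, the construction in [4, Lemma 2] with $\tau^+=C$ and $\tau^-=D$ has the form (12), where
$$p_0=1,\qquad a_C=\frac{16}{19},\qquad a_D=1-\frac7{38\ell}.$$
One can check directly that $\varphi=40\ell\,(\phi-0.05)$, with $\phi$ as in (14).

The functions $1,u_X,u_Y$ are independent, and every combination $\psi$ of them satisfies $2(\psi_{CD}+\psi_{DC})=3\psi_{CC}+\psi_{DD}$. The function $\varphi$ satisfies this equation only when $\ell=1$. For $\ell\ne1$, the payoffs are therefore independent modulo $\mathcal N=\operatorname{span}\{1,\varphi\}$, and Theorem 3 applies. For the values $\ell=0.8$ and $\ell=1.2$ considered in [4], this strategy leaves a region with uncountably many extreme points and no strictly convex boundary arc.

### 5.2 A selfish opponent who needs infinite memory

Fix any strategy (12) with $\tau^+=C$ and $\tau^-=D$. Read as $Y$'s payoff function, $\phi$ is the prisoner's dilemma
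$$(R,S,T,P)=\big(1-\lambda,\ -\lambda(1-a_C),\ 1-\lambda a_D,\ 0\big).$$
In this game, the strategy gives every opponent the same payoff. Choose $x$ with $\rho(x)$ irrational, and add a small positive multiple of the corresponding reward from Lemma 5. The inequalities $T>R>P>S$ persist, and the optimal sequences become the $x$-admissible ones. Thus there are arbitrarily close prisoner's dilemmas in which no finite-state strategy is a best response.

### 5.3 Three points can produce a parabola

Let $S_X=\{U,H,L\}$ and $S_Y=\{0,1\}$. Player $X$ starts with the pure action $U$. After each round, she transfers a fraction $1-\lambda$ of the probability on $U$ to $H$ if $Y$ played $1$, and to $L$ if he played $0$. This update is linear in her mixed action. The probability of $U$ in round $t$ is $\lambda^t$, so the strategy enforces $\mathbf 1_U-1/(1+\lambda)\equiv0$.

Let $u_Y$ equal $Y$'s action. Let $u_X(U,1)=1-\lambda$ and $u_X(H,1)=2$, with $u_X=0$ elsewhere.

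**Proposition 2.** *For $\lambda\ge1/2$, this strategy has payoff region $\{(\pi_Y,\pi_X):\pi_Y^2\le\pi_X\le\pi_Y\}$. For $\lambda<1/2$, the extreme points of its region have dimension $\log2/\log(1/\lambda)$.*

*Proof.* Against a sequence $\omega$, the probability of $H$ in round $t$ is $x_t=(1-\lambda)\sum_{i<t}\lambda^i\omega_i$, which tends to $\pi_Y$. The contribution of round $t$ to $\pi_X$ is
$$(1-\lambda)\lambda^t\omega_t\big(2x_t+(1-\lambda)\lambda^t\big)=x_{t+1}^2-x_t^2.$$
Hence $\pi_X=\pi_Y^2$ against every fixed sequence. The proof of Lemma 1 applies unchanged, so the region is the convex hull of these points. All of them are extreme, by strict convexity of the parabola. The possible values of $\pi_Y$ fill $[0,1]$ when $\lambda\ge1/2$. Otherwise they form a Cantor set with two pieces of ratio $\lambda$. ∎

**Remark 2.** Linearity is also needed. Take $\lambda=1/2$, and let $X$ mix only $H$ and $L$, with weight $p_t=x_t+2^{-t-2}$ on $H$. This weight determines $t$ and $x_t$, so it obeys a non-affine update rule. The payoffs against every sequence are the same as above.

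## 6 Discussion

Linear two-point strategies suffice to enforce any enforceable constraint, and our results show that their payoff regions occupy an intermediate position. In finite discounted games, memory-one strategies leave polygons. Linear two-point strategies can leave uncountably many extreme points, but these always have dimension zero. Linear three-point strategies can leave smooth arcs.

A strategy that is simple to carry out can nevertheless be demanding to answer. Player $X$ stores one number and updates it affinely, yet an exact best response may require infinitely many states. Theorem 1 limits this complexity: with ties broken canonically, the first $n$ moves of a best response can be specified by $o(n)$ bits, whatever the opponent's preferences. The theorem uses only the maps $f_j$, so it applies equally to every discounted unobservable Markov decision process with two states and finitely many actions.

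Our proof gives no rate in Theorem 1, and it does not provide an efficient way to find the test opponents in Theorem 2. We do not know whether $|\mathcal L_n|$ always grows polynomially. If it does, a polylogarithmic number of opponents would determine the region to accuracy $\varepsilon$. The undiscounted case also remains open, because there the first $n$ rounds no longer approximate the payoff.
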